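# Square Roots and Execution Paths in a Simple Differentiable Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differentiable programming language of Abadi and Plotkin, a comparison is undefined when its arguments are equal. This represents ReLU by deleting the one point where it is not smooth. We ask how far the same treatment extends. With total analytic operations it already fails for the maximum of three numbers, and we determine the cost of two remedies.

The first is to allow square roots. If a function on $\mathbb R^d$ is polynomial on each face of a finite hyperplane arrangement, its restriction to its smooth locus is definable with arithmetic and $2d$ square roots, however many pieces it has. Some such functions need $d-1$.

The second is to delete more points. With total analytic operations, the least number of execution paths of a program computing the maximum of $n$ reals on a dense set is $n^{\Theta(\log n)}$. Polynomials of polynomial degree achieve the upper bound. Consequently, the known exponential size bound for fixed-degree algebraic decision trees for the maximum does not extend to polynomial degree.

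## 1 Introduction

Differentiating a program branch by branch can give wrong answers where the branches meet. Abadi and Plotkin [AP] avoid this by using a comparison $\dot<$ that is undefined on equal arguments. Every program then denotes a smooth function on an open set, and their adequacy theorems show that trace-based differentiation is correct throughout that set. They ask how satisfactory this idealization is.

For ReLU, nothing is lost unnecessarily. The evident program defines its *smooth part*: its restriction to the largest open set on which it is smooth. Now consider max-pooling over three inputs:

$$\mathtt{if}\ x\mathbin{\dot<}y\ \mathtt{then}\ (\mathtt{if}\ y\mathbin{\dot<}z\ \mathtt{then}\ z\ \mathtt{else}\ y)\ \mathtt{else}\ (\mathtt{if}\ x\mathbin{\dot<}z\ \mathtt{then}\ z\ \mathtt{else}\ x).$$

This program is undefined at $(0,0,1)$, although the maximum is linear near that point. The difficulty is sequentiality. Each answer is certified by two of the three comparisons, but any comparison we start with may be undefined while the other two settle the answer. This is the pattern of Berry's non-sequential function [Be]. We show that no total analytic operations remove the difficulty, even with recursion and nested differentiation.

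A square root does remove it, in a role resembling that of parallel-or in PCF [Pl]. Rvachev's conjunction (see [Sh])

$$a\wedge b=a+b-\sqrt{a^2+b^2}$$

has the sign of $\min(a,b)$ and is smooth except at $a=b=0$. So $(x-y)\wedge(x-z)$ is a safe first test. We can therefore ask how many square roots are needed in general, and how badly the domain must be fragmented without them.

Our contributions are as follows. Throughout, $\dot<$ is the only predicate and logarithms are to base 2.

1. Arithmetic and $2d$ square roots define the smooth part of any function on $\mathbb R^d$ that is polynomial on the faces of a finite hyperplane arrangement (Theorem 4.4). This covers every network of affine maps, ReLUs and max-pooling, as a function of its input.
2. With arithmetic and square roots, the smooth part of $\max(x_1,\dots,x_d,0)$ needs $d-1$ roots (Theorem 4.5).
3. Polynomial operations compute $\max_n=\max(x_1,\dots,x_n)$ almost everywhere with at most $n^{4\log n+2}$ execution paths (Theorem 5.3). The usual program has $2^{n-1}$.
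4. With any total analytic operations, computing $\max_n$ on a dense set needs $n^{(1/12-o(1))\log n}$ paths. The domain has at least that many connected components (Theorem 5.6), whereas the smooth part has only $n$.

### Additional context

Cruttwell, Gallagher and Pronk [CGP] give a categorical semantics for the language. Mazza and Pagani [MP] keep total comparisons and prove that differentiation is correct almost everywhere, for suitable primitives. We keep correctness everywhere on the domain and ask which domains are attainable.

That *some* number of square roots suffices in (1) follows from Mostowski's separation theorem [BCR, §2.7]. Bröcker studied the number of roots needed to separate disjoint closed sets (see [ABR]), and (2) adapts his method of counting orderings in a fan. Our regions share their boundaries, and every radicand must stay positive off those boundaries. We know of no earlier bound linear in the dimension for this problem. Averkov and Bröcker [AB] describe a convex polytope by $d$ polynomial inequalities, but such a description does not control where the polynomials vanish outside the polytope.

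Rabin [Ra] proved that finding the maximum needs depth $n-1$, even with analytic tests. Grigoriev, Karpinski and Yao [GKY] proved that ternary algebraic decision trees of fixed degree need exponential size. Corollary 5.7 shows that for unrestricted degree the size is $n^{\Theta(\log n)}$. Randomized trees that may err can have polylogarithmic depth [TY, GKS, Ku]; our construction is deterministic and never errs. Our lower bound starts from the leading-term method of Grigoriev, Karpinski and Smolensky [GKS]. The halving step in our upper bound borrows the use of small, well-populated balls from computational geometry (e.g., [HM]).

### Outline

Section 2 recalls the language and reduces programs to trees. Section 3 collects mathematical tools. Section 4 treats square roots, Section 5 treats execution paths, and Section 6 discusses what remains open.

## 2 The language

The language of [AP] has real constants, addition, tuples, local definitions, conditionals, first-order recursion and reverse-mode differentiation. It is parameterized by a *library* of smooth partial operations with open domains, closed under reverse derivatives. We consider three kinds:

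- An *analytic library* contains only total real-analytic operations, such as $\times$, $\exp$, $\sin$ or $\tanh$.
- The *polynomial library* is generated by multiplication.
- The *radical library* is generated by multiplication, $1/x$ on $x\ne0$, and $\sqrt x$ on $x>0$. Each application of $\sqrt{\ }$, or of one of its iterated reverse derivatives, counts as one *root*. Each such derivative is a rational function of its arguments and one square root.

A *program* is a term $x:\mathtt{real}^n\vdash M:\mathtt{real}$ without free function variables. By the adequacy theorems of [AP], its evaluation at an input terminates exactly when $[\![M]\!]$ is defined there, and then returns that value. The *path* of a terminating run is its sequence of comparison outcomes.

**Lemma 2.1 (Unfolding).** *At any stage of a run, the earlier comparison outcomes determine the next primitive application or return, if any. They also determine which inputs, constants or earlier results it uses. Hence the inputs with a given path form an open set, and the path is constant on each connected component of $\mathrm{Dom}[\![M]\!]$.*

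*Proof.* With premises read from left to right, the evaluation rules describe a deterministic procedure. It inspects a numeral only when applying addition, an operation or a predicate. The other rules, including symbolic differentiation, only copy or discard numerals and introduce constants. This proves the first claim. A path therefore imposes finitely many strict inequalities between continuous functions with open domains. ∎

We say that $M$ *computes $\max_n$ densely* if $[\![M]\!]$ is the restriction of $\max_n$ to a dense set. The *cell* $C_i$ is the convex open set on which $x_i$ is the unique maximum. The smooth part of $\max_n$ has domain $C_1\cup\dots\cup C_n$.

A *sign tree* is a finite binary tree whose inner nodes branch on the signs of *tests*. These are analytic functions on $\mathbb R^n$, not identically zero. Its leaves are labelled by indices. It is *correct* if every input at which no test vanishes is led to the index of a maximal coordinate.

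**Lemma 2.2.** *If a program over an analytic library computes $\max_n$ densely with $S<\infty$ paths, there is a correct sign tree with $S$ leaves.*

*Proof.* Arrange the paths in a tree and omit comparisons at which only one outcome occurs. The remaining tests are analytic and take both signs. The output at a leaf is analytic on $\mathbb R^n$ and equals some $x_i$ on an open set, so it is $x_i$. Label the leaf $i$. Then $x_i$ is maximal on a dense subset of the open set led to that leaf, and hence on all of it. ∎

We will twice use the following factorization. For $i\neq j$, a nonzero analytic $f$ can be written uniquely as

$$f=(x_j-x_i)^e g,\tag{1}$$

where $g$ is analytic and not identically zero on the hyperplane $x_i=x_j$. The function $g$ is then nonzero on a dense subset of that hyperplane.

**Proposition 2.3.** *For $n\ge3$, the smooth part of $\max_n$ is not definable over any analytic library.*

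*Proof.* Otherwise Lemmas 2.1 and 2.2 give a correct sign tree with one leaf per index. Its root test $f$ is nonnegative on some $C_i$, is nonpositive on some $C_j$, and does not change sign within any cell. It changes sign across the wall between $C_i$ and $C_j$, so $e$ in (1) is odd. But the hyperplane $x_i=x_j$ also passes through a third cell, and $f$ changes sign there. ∎

## 3 Mathematical preliminaries

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ independent of the point, and $f\asymp g$ if also $g\lesssim f$. The $k$-th elementary symmetric polynomial is $e_k$.

### 3.1 Trace forms

We use Hermite's theorem [BPR, Chapter 4] in the following form.

**Fact 3.1.** *Let $A$ be a finite-dimensional commutative algebra over an ordered field $\mathbb F$ with real closure $R$, and let $b\in A$. The quadratic form $y\mapsto\mathrm{Tr}_{A/\mathbb F}(by^2)$ has signature $\sum_\varphi\operatorname{sgn}\varphi(b)$, where $\varphi$ ranges over the $\mathbb F$-algebra homomorphisms $A\to R$.*

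### 3.2 Arrangements on spheres

Let $\mathcal L$ be a finite set of linear forms of norm 1 on $\mathbb R^{d+1}$, including the coordinate forms. We give the sphere $S^d$ its geodesic distance and put $\operatorname{dist}(x,\emptyset)=1$.

For $T\subseteq\mathcal L$, the *flat* $L_T$ is the common zero set of $T$ in $S^d$. A *face* is a nonempty set of all points with a given vector of signs. Faces are connected and open in the flats they span. A face $\sigma$ lies in the closure of a face $\tau$ exactly when its sign vector is obtained from that of $\tau$ by changing some entries to zero. We write $\partial\sigma=\bar\sigma\setminus\sigma$.

Equivalence of norms gives

$$\operatorname{dist}(x,L_T)\asymp\max_{\ell\in T}|\ell(x)|.\tag{2}$$

If $\ell\in\mathcal L$ does not vanish on a face $\sigma$, then

$$|\ell(z)|\gtrsim\operatorname{dist}(z,\partial\sigma)\qquad(z\in\sigma).\tag{3}$$

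This is immediate for vertices. Otherwise let $L$ be the flat spanned by $\sigma$. By (2), $|\ell(z)|\asymp\operatorname{dist}(z,L\cap\ker\ell)$. A shortest arc from $z$ to $L\cap\ker\ell$ lies in $L$ and meets $\partial\sigma$, which gives (3).

### 3.3 Gauges

A *gauge* in $n\ge2$ variables is built from positive constants and *atoms* $|p|$, where $p$ is a polynomial of degree at most 2. The allowed operations are binary product, quotient, and taking the $k$-th largest of at most $n$ gauges. We evaluate gauges only where their atoms are nonzero. All our gauges have nesting depth bounded by an absolute constant.

The next lemma is the usual approximation of maxima by sums of high powers.

**Lemma 3.2.** *There is $K=2^{O(n)}$ such that, for every such gauge $G$ and every integer $N\ge1$, there are polynomials $P,Q$, positive wherever the atoms are nonzero, with*

$$G^{2N}/K\le P/Q\le KG^{2N}.$$

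*Their degrees and arithmetic circuit sizes are polynomial in $n$ and $N$.*

*Proof.* Use induction on the depth. Constants and atoms are represented exactly. A product or quotient at most squares the error factor.

For $a_1\ge\dots\ge a_m>0$ we have $a_1\cdots a_k\le e_k(a)\le2^m a_1\cdots a_k$. So $e_k(a)/e_{k-1}(a)$ is within a factor $2^m$ of $a_k$. Applying this quotient to approximations $P_i/Q_i$ multiplies the error factor by at most $2^n$. The result is the quotient of two coefficients of $\prod_i(Q_i+tP_i)$, which gives the degree and size bounds. ∎

## 4 Square roots

For the upper bound we compute, up to constant factors, the distance to each skeleton of the singular set. Each dimension costs two roots. These few distances supply every scale needed to read the signs of all the linear forms at once.

### 4.1 Upper bound

Fix an arrangement as in Section 3.2. Let $Z$ be a nonempty closed union of faces of dimension less than $d$, and put $U=S^d\setminus Z$. Let $Z_k$ be the union of the faces in $Z$ of dimension at most $k$, and put $\delta_k(x)=\operatorname{dist}(x,Z_k)$. Thus $\delta_{-1}=1$, $\delta_k\lesssim\delta_{k-1}$ and $Z_{d-1}=Z$.

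Fix $1\le k\le d$. Suppose we have functions $\rho_j\asymp\delta_j$ on $U$ for $-1\le j<k$. For $\ell\in\mathcal L$ define

$$\tilde\ell=\sum_{j=-1}^{k-1}\frac{\ell\rho_j}{\ell^2+\rho_j^2}.$$

This function is defined throughout $U$ and has the sign of $\ell$.

**Lemma 4.1 (Scales).** *On $U$ we have $|\tilde\ell|\asymp\min(1,|\ell|/\delta_{k-1})$.*

*Proof.* Where $\ell\ne0$, the $j$-th summand has magnitude comparable to $\min(|\ell|/\delta_j,\ \delta_j/|\ell|)$. This gives the upper bound. It also gives the lower bound when $|\ell|\le\delta_{k-1}$.

Suppose the remaining lower bound fails. Then there is a sequence of points $x$ with $|\ell|\ge\delta_{k-1}$ along which each ratio $|\ell|/\delta_j$ tends to $0$ or $\infty$. The limit is $0$ for $j=-1$ and $\infty$ for $j=k-1$. So for some $j\ge0$,

$$\delta_j=o(|\ell|),\qquad |\ell|=o(\delta_{j-1}).$$

Let $z$ be a nearest point of $Z_j$ to $x$. Eventually $z\notin Z_{j-1}$, so after passing to a subsequence it lies in a fixed $j$-dimensional face $\sigma$. As $\partial\sigma\subseteq Z_{j-1}$, we have $\operatorname{dist}(z,\partial\sigma)\ge\delta_{j-1}(x)-\delta_j(x)$.

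If $\ell$ vanishes on $\sigma$, then $|\ell(x)|\le\delta_j(x)$. Otherwise (3) gives $|\ell(x)|\gtrsim\delta_{j-1}(x)$. Both are contradictions. ∎

Put $\lambda(x)=(\tilde\ell(x))_{\ell\in\mathcal L}$, and let $X$ be the closure of $\lambda(U)$. This set is compact.

**Lemma 4.2 (Limits).** *The sign vector of any $a\in X$ is that of a face $\sigma_a\not\subseteq Z_{k-1}$. If $\lambda(x_m)\to a$, then:*

1. *For large $m$, the nearest point to $x_m$ in the flat spanned by $\sigma_a$ lies in $\sigma_a$. Its distance from $x_m$ is $o(\delta_{k-1}(x_m))$.*
2. *If $\delta_k(x_m)=o(\delta_{k-1}(x_m))$ along a subsequence, then $\sigma_a\subseteq Z_k$.*

*Proof.* Write $\delta=\delta_{k-1}(x_m)$ and $T=\{\ell:a_\ell=0\}$. By Lemma 4.1, $\ell(x_m)=o(\delta)$ for $\ell\in T$. For $\ell\notin T$, the value $\ell(x_m)$ eventually has the sign of $a_\ell$ and magnitude $\gtrsim\delta$. Moving $x_m$ by $o(\delta)$ therefore preserves these latter signs.

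By (2), $L_T$ is nonempty and at distance $o(\delta)$ from $x_m$. Its nearest point eventually has exactly the sign vector of $a$, and is too close to $x_m$ to lie in $Z_{k-1}$. This proves the first assertion and part (1).

In part (2), a nearest point of $Z_k$ eventually agrees with all nonzero signs of $a$. So $\sigma_a$ lies in the closure of that point's face. ∎

**Lemma 4.3 (Next skeleton).** *If $k<d$, a function $\rho_k\asymp\delta_k$ can be computed throughout $U$ from $x,\rho_{-1},\dots,\rho_{k-1}$ by arithmetic and two roots.*

*Proof.* Define the nonnegative polynomial

$$\Omega(a)=\prod_L\ \sum_{\ell:\ \ell|_L=0}a_\ell^2,$$

where $L$ ranges over the $k$-dimensional flats. For $a\in X$, it vanishes exactly when $\dim\sigma_a\le k$. Divide this zero set into $X_+$, where $\sigma_a\subseteq Z_k$, and the remainder $X_-$. By Lemma 4.2, $\dim\sigma_a=k$ on $X_+$.

Both sets are closed. Indeed, suppose points with a common face $\tau$, of dimension at most $k$, converge to $a$. Then $\sigma_a\subseteq\bar\tau$. If $\tau\subseteq Z_k$, then $a\in X_+$. Conversely, if $a\in X_+$, then $\dim\sigma_a=k$ forces $\tau=\sigma_a\subseteq Z_k$.

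By the Stone–Weierstrass theorem there is a polynomial $h$ that is positive on $X_+$ and negative on $X_-$. Then $h^2+\Omega>0$ on $X$, and

$$\psi=\sqrt{h^2+\Omega}-h$$

is nonnegative on $X$ and vanishes exactly on $X_+$. For $x\in U$, the face $\sigma_{\lambda(x)}$ is the face of $x$, so $\psi(\lambda(x))>0$. Put

$$\rho_k(x)=\rho_{k-1}(x)\sqrt{\psi(\lambda(x))}.$$

It remains to show $\psi\circ\lambda\asymp(\delta_k/\delta_{k-1})^2$. By compactness, it suffices to do so along each sequence with $\lambda(x_m)\to a$.

If $a\notin X_+$, both sides are bounded above and away from zero. For the right side this uses Lemma 4.2(2).

If $a\in X_+$, then $\psi=\Omega/(\sqrt{h^2+\Omega}+h)\asymp\Omega$ along the sequence. Let $L$ be the flat spanned by $\sigma_a$. By Lemma 4.1 and (2), its factor in $\Omega$ is comparable to $(\operatorname{dist}(x_m,L)/\delta_{k-1})^2$.

Every other $k$-dimensional flat lies in the kernel of some $\ell$ with $a_\ell\ne0$. Its factor therefore has a positive limit, and its distance from $x_m$ is eventually $\gtrsim\delta_{k-1}$. Now $Z_k$ contains $\sigma_a$ and lies in the union of the $k$-dimensional flats. So Lemma 4.2(1) gives $\delta_k(x_m)=\operatorname{dist}(x_m,L)$ for large $m$, as required. ∎

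**Theorem 4.4 (Definability).** *Suppose $F:\mathbb R^d\to\mathbb R$, with $d\ge1$, is polynomial on each relatively open face of a finite arrangement of affine hyperplanes. Then a program over the radical library defines the smooth part of $F$ using $2d$ roots. It has one path for each connected component of its domain.*

*Proof.* If $F$ is smooth near a point, the polynomials on the adjacent chambers have the same Taylor series there. They are therefore one polynomial $P$, and $F=P$ near the point. It follows that $F=P$ on every face whose closure contains the point, so $F$ is smooth along the point's whole face. Thus the singular set is a closed union of faces of dimension less than $d$. Its complement has finitely many components, and $F$ is a single polynomial on each.

Use one root to map $x$ to $(1,x)/\sqrt{1+|x|^2}\in S^d$. Homogenize the arrangement and add the coordinate forms. Let $Z$ be the image of the singular set together with the equator. Put $\rho_{-1}=1$, and use one root to compute

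$$\rho_0(x)=\sqrt{\textstyle\prod_{v\in Z_0}|x-v|^2}\asymp\delta_0(x).$$

Lemma 4.3 gives $\rho_1,\dots,\rho_{d-1}$ with $2(d-1)$ further roots.

Now form $\lambda$ with $k=d$, and let $C$ be a component of $U$. Suppose $x_m\in C$ and $\lambda(x_m)\to a$. By Lemma 4.2, $\sigma_a$ is a connected subset of $U$ that eventually meets the open ball of radius $\operatorname{dist}(x_m,Z)$ about $x_m$. Hence $\sigma_a\subseteq C$.

The images under $\lambda$ of different components therefore have disjoint compact closures. By Stone–Weierstrass, there is a polynomial $P_C$ such that $P_C\circ\lambda$ is positive on $C$ and negative on the rest of $U$.

The program tests these functions in turn and returns the polynomial belonging to the component found. It terminates on the whole smooth locus. To see that it terminates nowhere else, take $x\in Z_j\setminus Z_{j-1}$. If $j=0$, the radicand of $\rho_0$ is zero. If $j>0$ and the run reaches the last root of stage $j$, its radicand is continuous at $x$ and comparable on the dense set $U$ to $(\delta_j/\delta_{j-1})^2$. So that radicand is zero at $x$. ∎

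### 4.2 Lower bound

**Theorem 4.5.** *For $n\ge2$, a program over the radical library that defines the smooth part of $\max_n$, or of $\max(x_1,\dots,x_{n-1},0)$, takes at least $n-2$ roots on every terminating run.*

*Proof.* The second function reduces to the first by subtracting and adding $x_n$, so consider $\max_n$.

Follow the runs for as long as all comparison outcomes agree throughout the domain. If a comparison distinguishes two runs, let $f$ be the difference of its arguments. It has a constant nonzero sign on each cell, and we renumber so that these signs differ on $C_{n-1}$ and $C_n$. If no comparison distinguishes two runs, let $f$ be the output minus $x_n$.

In either case $f$ is computed by a straight-line program defined on all cells. Let $r$ be its number of roots. These are taken on every terminating run.

Put $m=n-1$ and $\mathbb F=\mathbb R(t_1,\dots,t_m)$. For $s\in\{\pm1\}^m$, order $\mathbb F$ so that $t_i$ has sign $s_i$, $t_1$ is infinitesimal, and $|t_{i+1}|$ is smaller than every power of $|t_i|$. The sign of a nonzero $a\in\mathbb F$ is that of its leading term, so

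$$\sum_s\operatorname{sgn}_s(a)\in\{0,\pm2^m\}.\tag{4}$$

Run the straight-line program formally at $(t_1,\dots,t_m,0)$. At a reciprocal, invert its argument. At the $j$-th root, adjoin an element $y_j$ whose square is the radicand. This produces a finite-dimensional $\mathbb F$-algebra $A$.

By Tarski's transfer principle, the program also runs at this point in the real closure $R_s$ of each ordering. This gives a homomorphism $\varphi_s:A\to R_s$ with every $\varphi_s(y_j)>0$. Any other homomorphism is negative at the first $y_j$ where it differs from $\varphi_s$. Therefore

$$\sum_{\varphi:A\to R_s}(1+\operatorname{sgn}\varphi(f))\prod_{j=1}^r(1+\operatorname{sgn}\varphi(y_j))=2^r(1+\operatorname{sgn}\varphi_s(f)).$$

Expand the product and apply Fact 3.1. The left side is the signature at $s$ of one quadratic form over $\mathbb F$, independent of $s$. Diagonalizing that form and using (4), we find that

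$$2^m\ \text{ divides }\ 2^r\sum_s(1+\operatorname{sgn}\varphi_s(f)).\tag{5}$$

The maximal coordinate of $(t_1,\dots,t_m,0)$ is the first positive one, or the last one if none is positive. So index $i\le m$ wins for $2^{m-i}$ orderings, and index $n$ wins for one. Only the counts for $n-1$ and $n$ are odd.

By transfer, the sign of $\varphi_s(f)$ is the sign of $f$ on the winner's cell. The sum in (5) is thus twice an odd number in our first case, and odd in our second. Hence $r\ge m-1$. ∎

The optimal number of roots for $\max_n$ therefore lies between $n-2$ and $2n-2$.

## 5 Execution paths

We now return to total operations. The upper bound repeatedly halves the number of coordinates near the maximum, at a polynomial cost in branches each time. The lower bound shows that such a cost must be paid at logarithmically many scales.

### 5.1 Upper bound

For now, inputs have distinct coordinates, $x_w$ is their maximum, and $\theta=21/20$. A polynomial test *fires* if it is nonnegative. A *scan* evaluates a list of tests and exits at the first that fires.

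**Lemma 5.1 (Selection).** *Given gauges $G_1,\dots,G_m$ with $m\le n$, there is a scan with $m$ exits that returns an $i$ with $G_i<\theta$, provided $\min_iG_i\le1$.*

*Proof.* Apply Lemma 3.2 with $N=O(n)$ so large that $\theta^{2N}>K^2$. The test $KQ_i-P_i$ fires if $G_i\le1$, and fires only if $G_i<\theta$. Scan the first $m-1$ tests, and return $m$ if none fires. ∎

**Lemma 5.2 (Gap estimation).** *For each index $p$ there is a tree of polynomial tests, with at most $2(n-1)^3+1$ leaves, that either reports correctly that $p=w$ or returns a linear form $y$ with*

$$0<y-x_w<(x_w-x_p)/6.$$

*Proof.* Put $d_l=x_l-x_p$ for $l\ne p$, and $g=x_w-x_p$. Let $D_k$ be the $k$-th largest $|d_l|$. Let $B_k$ approximate $D_k^{2N}$ as in Lemma 3.2, with $N$ odd. Define

$$v_{k,l}=\frac{d_l^N}{d_l^{2N}+B_k},\qquad T_{k,j}=2nK^2v_{k,j}+\sum_{l\ne p}v_{k,l}.$$

Then $v_{k,l}$ has the sign of $d_l$, and

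$$D_k^N|v_{k,l}|\le K\min\bigl(1,(|d_l|/D_k)^N\bigr).$$

When $|d_l|=D_k$, we also have $D_k^N|v_{k,l}|\ge1/(2K)$. There are two consequences:

- If $d_j=D_k$, then $D_k^NT_{k,j}\ge nK-(n-1)K>0$.
- If $g<D_k/\theta$, then some $d_l$ equals $-D_k$, and every positive $d_l$ is below $D_k/\theta$. So, for all $j$,
$$D_k^NT_{k,j}\le(2nK^2+n)K\theta^{-N}-1/(2K).$$
Choose $N=O(n)$ to make this negative.

Clear the positive denominators and scan the $T_{k,j}$ in order of increasing $k$. None fires exactly when $p=w$. Otherwise, the first to fire has $g\le D_k\le\theta g$.

Apply Lemma 5.1 to the gauges $\max(|d_b|/D_k,\ D_k/|d_b|)$ for $b\ne p$. It returns $b$ with $D_k/\theta<|d_b|<\theta D_k$. Test the sign of $d_b$, after which $y=x_p+\theta|d_b|$ is a known linear form. We have $g<y-x_p<\theta^3g$, and $\theta^3<7/6$. ∎

**Theorem 5.3.** *For $n\ge2$, some program over the polynomial library denotes a restriction of $\max_n$ defined almost everywhere, and has at most $n^{4\log n+2}$ paths. Its tests have degree $n^{O(1)}$, and each run takes $n^{O(1)}$ arithmetic operations.*

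*Proof.* We maintain an integer $m$ and a polynomial $y$ of degree at most 2, both determined by the path so far, with this invariant:

> The number $\delta=y-x_w$ is positive, and at most $m$ coordinates lie in $[x_w-2\delta,\,x_w]$.

Initially take $y=1+\sum_lx_l^2$ and $m=n$. Since $\delta=\min_l|y-x_l|$, each $z_l=|y-x_l|/\delta$ is a gauge, and $z_w=1$.

If $m=1$, select $p$ with $z_p<\theta$. The invariant gives $p=w$.

Otherwise put $r=\lfloor m/2\rfloor$. Let $R_l$ be the distance from $x_l$ to its $r$-th nearest other coordinate. Consider the gauges

$$G_p=\max\Bigl(z_p/\theta,\ \max_l\min(\theta/z_l,\ R_p/R_l)\Bigr).$$

An index minimizing $R_p$ subject to $z_p\le\theta$ has $G_p\le1$. So Lemma 5.1 selects an index $p$ with $G_p<\theta$. The first entry gives $z_p<\theta^2<2$, and the entry $l=w$ gives $R_p<\theta R_w$. Thus

$$g=x_w-x_p<\delta,\qquad R_p<2R_w.$$

Apply Lemma 5.2. We either finish or obtain $y'$ with $0<\delta'=y'-x_w<g/6$.

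We claim that $(r,y')$ satisfies the invariant. Otherwise $R_w\le2\delta'<g/3$, and so $R_p<2g/3$. The closed intervals of radius $R_w$ about $x_w$ and of radius $R_p$ about $x_p$ are then disjoint. Each contains at least $r+1$ coordinates, and all these coordinates are within $2\delta$ of $x_w$. This gives $2r+2\le m$, a contradiction.

There are at most $\log n$ rounds. Each multiplies the number of leaves by at most $n(2(n-1)^3+1)\le2n^4$, and the last selection multiplies it by $n$. The total is at most $n^{4\log n+2}$. Lemma 3.2 gives the bounds on degree and operations.

Finally, omit identically zero tests, keeping their firing branches, and implement the other tests with $\dot<$. The program terminates outside finitely many proper algebraic sets. It is right at inputs in its domain with distinct coordinates, so by continuity it is right throughout its domain. ∎

### 5.2 Lower bound

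Let $n=2^h$. Fix a sign tree with $S$ leaves that is correct near the origin. We evaluate it on inputs that encode knockout tournaments.

A *draw* is a sequence $\mu=(\mu_1,\dots,\mu_h)$. Here $I_0=\{1,\dots,n\}$, $\mu_r$ is a perfect matching of $I_{r-1}$, and $I_r$ consists of the smaller members of its pairs. Each member of $I_r$ represents a block of $2^r$ indices.

A *result* is a sequence of vectors $s_r\in\mathbb F_2^{\mu_r}$. For a pair $a=\{i<j\}$, the value $s_r(a)=0$ means that the winner of $j$'s block beats the winner of $i$'s block, and $1$ means the reverse. Note that representatives do not depend on results.

**Lemma 5.4 (Tournaments).** *For each test $f$ there are vectors $\alpha_r(f)\in\mathbb F_2^{\mu_r}$ depending only on $f,\mu_1,\dots,\mu_r$, and a bit $c(f)$ depending only on $f,\mu$, with the following property. For each draw and result there is an input near the origin whose unique maximum is at the tournament winner, and at which every test has sign*

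$$(-1)^{c(f)+\sum_r\alpha_r(f)\cdot s_r}.$$

*Proof.* Process the pairs round by round, ordered within a round by their smaller members. At $\{i<j\}$, factor the current function as in (1). Record $e\bmod2$ and continue with $g|_{x_j=x_i}$. The recorded bits form the $\alpha_r(f)$.

Each test ends as a nonzero analytic function of one variable. Choose a value near zero at which none of these vanishes, and let $(-1)^{c(f)}$ be the sign there.

Undo the identifications in reverse order, setting $x_j=x_i+t$ with $t$ of sign $(-1)^{s_r(a)}$. For small enough $|t|$, this multiplies the sign of each function by $(\operatorname{sgn}t)^e$. Also take each $|t|$ less than half its predecessor. Later displacements then cannot reverse the order of two blocks, so the winner is the unique maximum. ∎

Choose each $\mu_r$ uniformly given the earlier matchings $\mu_{<r}$, and choose the result uniformly. Let $\mathbf L$ be the leaf reached. Fix an integer $D\ge1$, and put

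$$N_r=|I_{r-1}|=2^{h-r+1},\qquad\eta_r=(D^2/N_r)^{1/3}.$$

The next lemma says that, about half the time, the leaf reached records an unlikely fact about round $r$.

**Lemma 5.5 (Rare events).** *For each leaf $L$ and round $r$ there is an event $E_r(L)$, depending only on $\mu_1,\dots,\mu_r$, such that*

$$\Pr[E_r(L)\mid\mu_{<r}]\le5\eta_r,\qquad\Pr[E_r(\mathbf L)]\ge\tfrac12-S2^{-D}.$$

*Proof.* Count each node among its own ancestors. Let $V(v)$ be the span of the vectors $\alpha_r(f)$ for the tests at ancestors of $v$. Write $\mathbf 1_a$ for the unit vector of a pair $a\in\mu_r$.

Call $a$ *exposed at $v$* if $\mathbf 1_a\in V(u)$ for some ancestor $u$ of $v$ with $\dim V(u)\le D$. At most $D$ pairs are exposed at any node, and exposure passes to descendants.

Given $\mu_{<r}$, call $i\in I_{r-1}$ *heavy at $v$* if, with probability greater than $\eta_r$ over $\mu_r$, the pair containing $i$ is exposed at $v$. This probability is not conditioned on reaching $v$. Heaviness passes to descendants, and at most $2D/\eta_r$ indices are heavy at any node.

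Let $i_L\in I_{r-1}$ represent the block containing the label of $L$. It is determined by $L$ and $\mu_{<r}$. Define $E_r(L)$ to hold if either:

- **(A)** both members of some pair of $\mu_r$ are heavy at $L$; or
- **(B)** the pair containing $i_L$ is exposed at an ancestor of $L$ at which $i_L$ is not heavy.

Two given indices are paired with probability $1/(N_r-1)\le2/N_r$. So (A) has conditional probability at most $(2D/\eta_r)^2/N_r=4\eta_r$. For (B), it suffices to consider the deepest ancestor at which $i_L$ is not heavy, if there is one. Its conditional probability is therefore at most $\eta_r$. This proves the first inequality.

For the second, fix the whole draw and all results except $s_r$. The later results determine the pair $a=\{i,j\}\in\mu_r$ in which the eventual winner plays. The bit $s_r(a)$ decides whether $i_{\mathbf L}$ is $i$ or $j$.

By Lemma 5.4, the vectors $s_r$ reaching a node form the solution set of an affine system whose rows are the $\alpha_r(f)$ at its proper ancestors. A reachable leaf determines the winner, and hence $s_r(a)$. Therefore $\mathbf 1_a\in V(\mathbf L)$.

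Let $v$ be the first node on the path with $\mathbf 1_a\in V(v)$. Conditional on reaching any such node, $s_r(a)$ is uniform, because $\mathbf 1_a$ is outside the span of the earlier rows.

If $i$ and $j$ are both heavy at $v$, then (A) holds. Otherwise, with conditional probability at least $1/2$, the index $i_{\mathbf L}$ is not heavy at $v$. In that case (B) holds unless $\dim V(\mathbf L)>D$.

Each leaf with $\dim V(L)>D$ is reached with probability less than $2^{-D}$. Summing over leaves proves the second inequality. ∎

**Theorem 5.6.** *A program over an analytic library that computes $\max_n$ densely has at least $n^{(1/12-o(1))\log n}$ paths. Its domain has at least as many connected components. The $o(1)$ term does not depend on the library or the program.*

*Proof.* We may assume that the number $S$ of paths is finite, and take the tree of Lemma 2.2. Put $h=\lfloor\log n\rfloor$. Fix all but $2^h$ coordinates to negative values, chosen so that no test becomes identically zero. Relabel arbitrarily the leaves that name fixed coordinates. The resulting tree is correct near the origin.

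If $\log S>h^2$ there is nothing to prove. Otherwise take $D=2h^2$, and for each leaf put

$$W_L=\prod_{r=1}^h\left(1+\frac{\mathbf 1[E_r(L)]}{5\eta_r}\right).$$

Conditioning successively on the matchings gives $\mathbb E\,W_L\le2^h$, by Lemma 5.5. Hence $\mathbb E\,W_{\mathbf L}\le\sum_L\mathbb E\,W_L\le S2^h$. Jensen's inequality and the second part of that lemma now give

$$\log S+h\ \ge\ \mathbb E\log W_{\mathbf L}\ \ge\ \left(\tfrac12-2^{-h^2}\right)\sum_{r=1}^h\log\frac1{5\eta_r}\ =\ \frac{h^2}{12}-O(h\log h).$$

The assertion about components follows from Lemma 2.1. ∎

The two bounds also apply to the classical model of [GKY], in which nodes branch three ways and ties must be handled.

**Corollary 5.7.** *The least size of a ternary algebraic decision tree of unrestricted degree that returns an index of a maximal coordinate for every $x\in\mathbb R^n$ is $n^{\Theta(\log n)}$. Degree $n^{O(1)}$ suffices for the upper bound.*

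*Proof.* For the lower bound, bypass identically zero tests and then discard the remaining zero branches. This leaves a correct sign tree.

For the upper bound, let $\Delta$ list the squares $(x_i-x_j)^2$ for $i<j$. Testing the $e_q(\Delta)$ for decreasing $q$ finds the number $q$ of nonzero entries, with $O(n^2)$ exits. If $q=0$, return any index. Otherwise put

$$\varepsilon=\frac{e_q(\Delta)}{n(1+e_1(\Delta))^q},\qquad x_j'=x_j+j\varepsilon.$$

If $\gamma$ is the least nonzero gap between coordinates, then $0<n\varepsilon\le\gamma^2/(1+\gamma^2)\le\gamma/2$. So $x'$ has distinct coordinates, and its maximal index is maximal for $x$.

Apply the scans of Theorem 5.3 to $x'$, clearing positive denominators. Give each zero outcome its own copy of the firing branch. This costs only a constant factor per round. ∎

## 6 Discussion

Analyticity cannot be weakened to smoothness in Proposition 2.3 or Theorem 5.6. Suppose the library contains a smooth $\phi$ that is zero on $(-\infty,0]$ and positive elsewhere. Then

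$$\prod_{j\ne i}\phi(x_i-x_j)-\sum_{j\ne i}\phi(x_j-x_i)$$

is positive on $C_i$ and negative on the other cells, so $n$ paths suffice. Adequacy holds for all these libraries, but how much the idealization loses depends strongly on which one is chosen.

Several questions remain. We have not determined the constant in either $\Theta(d)$ or $n^{\Theta(\log n)}$. Theorem 4.4 counts roots and gives no bound on the other arithmetic. It also assumes flat walls, and it would be interesting to know whether linearly many roots suffice for semialgebraic pieces. Theorem 5.3 bounds paths, but the inputs following one path may form a disconnected set. We do not know whether quasi-polynomially many connected components suffice. Finally, both constructions use exact reals, and we make no claim about their numerical stability.

## References

- [AP] M. Abadi and G. D. Plotkin. A simple differentiable programming language. *PACMPL* 4 (POPL), 2020.
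- [ABR] C. Andradas, L. Bröcker and J. M. Ruiz. *Constructible Sets in Real Geometry*. Springer, 1996.
- [AB] G. Averkov and L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. *Advances in Geometry* 12, 2012.
- [BPR] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- [Be] G. Berry. Stable models of typed λ-calculi. *ICALP*, 1978.
- [BCR] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [CGP] G. Cruttwell, J. Gallagher and D. Pronk. Categorical semantics of a simple differential programming language. arXiv:2101.10491.
- [GKS] D. Grigoriev, M. Karpinski and R. Smolensky. Randomization and the computational power of analytic and algebraic decision trees. *Computational Complexity* 6, 1996/97.
- [GKY] D. Grigoriev, M. Karpinski and A. C. Yao. An exponential lower bound on the size of algebraic decision trees for MAX. *Computational Complexity* 7, 1998.
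- [HM] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing* 35, 2006.
- [Ku] R. Kupfer. Parity tests with ties. arXiv:2604.19158.
- [MP] D. Mazza and M. Pagani. Automatic differentiation in PCF. *PACMPL* 5 (POPL), 2021.
- [Pl] G. D. Plotkin. LCF considered as a programming language. *Theoretical Computer Science* 5, 1977.
- [Ra] M. O. Rabin. Proving simultaneous positivity of linear forms. *Journal of Computer and System Sciences* 6, 1972.
- [Sh] V. Shapiro. Semi-analytic geometry with R-functions. *Acta Numerica* 16, 2007.
- [TY] H. F. Ting and A. C. Yao. A randomized algorithm for finding maximum with $O((\log n)^2)$ polynomial tests. *Information Processing Letters* 49, 1994.
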